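\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}

\title{\bf Lattice Polytopes with Diameter $(5/8-o(1))kd$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $\delta(d,k)$ be the largest edge-diameter of a polytope with vertices in $\{0,1,\dots,k\}^d$. Deza, Manoussakis, and Onn proved that $\delta(d,k)\geq\lfloor(k+1)d/2\rfloor$ for $k\leq 2d-1$ and conjectured that this is best possible. We show that $\delta(d,k)\geq(5/8-\varepsilon)kd$ whenever $k$ and $d/k$ are large enough in terms of $\varepsilon$. We also show that $\delta(d,k)\leq(9k+2)d/11$ for all $d$ and $k$, which lowers the leading constant in the bound $kd$ of Kleinschmidt and Onn.
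\end{abstract}

\section{Introduction}
We construct lattice polytopes whose diameter exceeds that of every lattice zonotope in the same cube by a factor arbitrarily close to $5/4$. They are Minkowski sums whose main summands we call {\em front polytopes}. Section~\ref{front} defines these summands and describes their edges. Section~\ref{large} derives the lower bound, and Section~\ref{upper} complements it with an upper bound.

The diameter of a polytope limits what any pivot rule for the simplex method can achieve. For polytopes with small integer coordinates, its study goes back to Naddef~\cite{N89} and to Kleinschmidt and Onn~\cite{KO92}. The best published lower bounds come from the primitive zonotopes of Deza, Manoussakis, and Onn~\cite{DMO18} and their relatives~\cite{DP22,DPS20}. Monotone paths behave differently: Black~\cite{B26} recently showed that the monotone diameter can be exponential already for $k=3$.

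The idea of the construction is as follows. A walk on a polytope is traced by a moving objective vector. Take a polytope in $[0,K]^n$ whose edges have $\ell_1$-length $2$, and whose vertices are close to the corners of the cube with between $n/4$ and $3n/4$ nonzero coordinates. We walk from the corner supported on the first quarter of the indices to the opposite corner. If the entries of the objective change sign in an order unrelated to their indices, then the walk makes a detour through random corners and takes about $(\frac3{16}+\frac14+\frac3{16})Kn=\frac58Kn$ steps. The detour can be avoided by changing signs in the order of the indices, but this creates a front in the sign pattern. Near the corners that show a front, we add vertices which slow the walk down. A Ramsey argument and a random placement of the summands ensure that no other kind of walk needs to be considered.

\section{Front polytopes}\label{front}
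\subsection{Definition}
A lattice $(d,k)$-polytope is a polytope with vertices in $\{0,\dots,k\}^d$. A vector is {\em generic} if it lies in no rational linear hyperplane. A {\em motion} is a piecewise linear map $c:[0,1]\to\RR^n$, with generic endpoints and breakpoints, that meets no rational linear subspace of codimension two. The face of a lattice polytope $P$ maximizing $c(t)$ is a vertex, except at finitely many times when it is an edge, so a motion traces a walk in the graph of $P$. Conversely, every walk is traced by a motion, whose endpoints can be any generic vectors maximized at the two ends of the walk.

An edge is {\em oblique} if it is not parallel to a coordinate axis. We write $\cost(P,c)$ for the number of steps along oblique edges in the walk traced by $c$. The {\em pattern} of a vector is the $0/1$-vector marking its positive entries.

Throughout, we fix $0<\theta<1/10$ and set
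$$m=27000,\qquad K=64m.$$
The front polytope $Q=Q(n,\Delta)\subset[0,K]^n$ depends on a positive integer $\Delta$ and on a multiple $n$ of $4$ with $\theta n\geq3K$. It is the convex hull of a base polytope $Q_0$ and a set of front points.

\medskip\noindent{\em The base polytope.}
Let $D=\{\pm1,\pm3,\dots,\pm(K-1)\}$ and $\varphi(z)=|\{e\in D:e\leq z\}|$. For a vector $c_1>\dots>c_n$ whose absolute values are distinct and nonzero, put $\tau(p)=|\{q:c_p+c_q>0\}|$ and
\begin{equation}\label{base}
x_p(c)=\varphi\bigl(\med(n/2-2p,\ \tau(p)-p,\ 3n/2-2p)\bigr),
\end{equation}
where $\med$ denotes the median. Then $Q_0$ is the convex hull of all the coordinate permutations of the points $x(c)$.

\medskip\noindent{\em The front points.}
For $\sigma\in\{0,1\}^n$ with mean $\bar\sigma$, let $C_\sigma(i)=\sum_{a\leq i}(\sigma_a-\bar\sigma)$. Such cumulative sums are the classical tool for locating a change point~\cite{P54}. A {\em peak} of $\sigma$ is an index maximizing $|C_\sigma|$. We call $\sigma$ {\em admissible} if
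$$\tfrac14+\theta\leq\bar\sigma\leq\tfrac34-\theta\qquad\text{and}\qquad\max_i|C_\sigma(i)|\geq\theta n.$$
A set $W$ of $m$ indices is a {\em left window} for $r$ if $W\subset[r-\Delta,r)$, a {\em right window} if $W\subset(r,r+\Delta]$, and a {\em far window} if $W$ is disjoint from $[r-\Delta,r+\Delta]$.

Choose an admissible $\sigma$, a peak $i$, a {\em pivot} $r$ with $|r-i|\leq\Delta/2$, and a window $W$ for $r$ of one of these three kinds. The {\em orientation} is $\omega=1$ if $W$ is a right window and $C_\sigma(i)>0$, or a left window and $C_\sigma(i)<0$. Otherwise it is $\omega=-1$. Finally, choose $j\in\{0,\dots,56m\}$, direct all but $j$ of the pairs of elements of $W$, and put
$$f_a=2m+\text{indegree}(a)-\text{outdegree}(a)\in[m,3m]\qquad(a\in W).$$
These choices define the {\em front point} $x\in\{0,\dots,K\}^n$ with
$$x_r=\begin{cases}4m+j&\text{if }\omega=1,\\ 60m-j&\text{if }\omega=-1,\end{cases}
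\qquad
|x_a-K\sigma_a|=\begin{cases}f_a&\text{if }a\in W,\\ 0&\text{if }a\notin W\cup\{r\}.\end{cases}$$

\subsection{Combinatorial properties}
\begin{property}\label{add}
Let $P$ be a Minkowski sum of lattice polytopes $P_j$ lying in coordinate subspaces, any two of which share at most one coordinate. Then $\cost(P,c)=\sum_j\cost(P_j,c)$.
\end{property}
\begin{proof}
The face of $P$ maximizing a vector is the sum of the corresponding faces of the $P_j$, and no two summands have parallel oblique edges.
\end{proof}

If $c$ has pattern $\sigma$, then maximizing $cx$ over a subset of $[0,K]^n$ amounts to minimizing the {\em loss} $\sum_a|c_a|\,|x_a-K\sigma_a|$.

\begin{property}\label{plain}
Let $c$ be generic, with $b$ positive entries, and let $x$ maximize $c$ over $Q_0$.
\begin{itemize}
\item[$(i)$] Adjacent vertices of $Q_0$ differ by a vector $\pm e_p\pm e_q$ with $p\neq q$.
\item[$(ii)$] The point $x$ is within $\ell_1$-distance $2K^2$ of $K$ times the indicator of the $\med(n/4,b,3n/4)$ largest entries of $c$.
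\item[$(iii)$] If the pattern of $c$ differs from every admissible pattern in at least $2K$ places, then $x$ maximizes $c$ over $Q$.
\end{itemize}
\end{property}
\begin{proof}
For decreasing $c$, the point $x(c)$ maximizes $c$ over the zonotope
$$Z=(\varphi(n/2-2p))_p+\sum[0,e_p+e_q],$$
where the sum is over $p<q$ with $q-p\in D$ and $n/2<p+q\leq3n/2$. The three arguments of the median in~\eqref{base} decrease with $p$, so every $x(c)$ is nonincreasing. By the rearrangement inequality, $x(c)$ also maximizes $c$ over $Q_0$. Thus, while the order of the entries of a motion does not change, each step on $Q_0$ is, up to sign and permutation, a generator of $Z$. When the entries of ranks $p$ and $p+1$ pass each other, we have $\tau(p)=\tau(p+1)$. The two medians then differ by at most $2$, so $x_p-x_{p+1}\leq1$. This proves $(i)$.

From now on, index the entries by rank. Let $b'=\med(n/4,b,3n/4)$. Two arguments of the median in~\eqref{base} are at least $K$ when $p\leq b'-K$, and two are at most $-K$ when $p\geq b'+K$. This proves $(ii)$.

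Unless $|c_p|$ is among the $K$ smallest absolute values, $\tau(p)-p$ has the sign of $c_p$ and absolute value at least $K$. If $n/4+K\leq b\leq3n/4-K$, the loss of $x$ is therefore at most $K$ times the sum of the $K$ smallest absolute values. A front point loses at least as much, as at least $2K-m-1\geq K$ of its coordinates are at the wrong end of $[0,K]$. If $b<n/4+K$, the only additional loss of $x$ is on negative entries of rank at most $n/4+K$. Its total loss is then at most $K$ times the sum of the $n/4+2K-b$ smallest absolute values of negative entries. A front point equals $K$ on at least $n/4+\theta n-m-1-b\geq n/4+2K-b$ negative entries, so again it loses at least as much. The case $b>3n/4-K$ is the same with the signs exchanged.
\end{proof}

We say that $\sigma$ has a {\em sharp front} at $r$ if all the patterns $\sigma'$ differing from $\sigma$ in at most $m+1$ places are admissible, all their peaks are within $\Delta/2$ of $r$, and the values of $C_{\sigma'}$ at these peaks all have the same sign. Each window for $r$ then has a well defined orientation.

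\begin{property}\label{slow}
Consider a motion in $\RR^n$, a time interval, and an index $r$. Let $W^*$ consist of the $m$ indices $a\neq r$ with the smallest $|c_a|$. Assume the following.
\begin{itemize}
\item[$(a)$] The entry $c_r$ is negative at the start of the interval and positive at its end. The other entries keep their signs and the order of their absolute values.
\item[$(b)$] The pattern at the start has a sharp front at $r$.
\item[$(c)$] Either $W^*$ is a far window for $r$, or it is a left or right window on which $|c_a|$ increases with $|a-r|$.
\item[$(d)$] If $W^*$ has orientation $\omega=-1$, then $|c_r|>\max_{a\in W^*}|c_a|$ at the start. If $\omega=1$, then this holds at the end.
\end{itemize}
Then the walk on $Q$ makes at least $56m=\frac78K$ oblique steps during the interval.
\end{property}
\begin{proof}
Write $y_a=|c_a|$, and let $\psi_1\leq\psi_2\leq\cdots$ be the differences $|y_a-y_b|$ over the pairs in $W^*$. By $(a)$ and $(d)$, for each $i\leq56m$ there is a time at which $\omega c_r=\psi_i$. At that time $c$ lies in a hyperplane with a normal vector $e_r\pm e_a\pm e_b$, and hence in no other rational hyperplane. In particular these $56m$ times are distinct. It suffices to show that at such a time $c$ has two maximizers in $Q$, since the maximizing edge must be parallel to that normal vector.

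For a set $W$ of $m$ indices, let $L_j(W)$ be the minimum of $\sum_{a\in W}f_ay_a$ over the ways of directing all but $j$ pairs. Then $L_j(W)$ is $L_0(W)$ plus the sum of the $j$ smallest differences $|y_a-y_b|$ in $W$. As $f_a\in[m,3m]$, replacing an element of $W$ by one whose $y$-value is larger by $z\geq0$ increases $L_j(W)$ by an amount between $mz$ and $3mz$.

The front points with the pattern of $c$, pivot $r$, and window $W^*$ have least loss
$$\Lambda=\min_j\bigl((60m-j)y_r+L_j(W^*)\bigr).$$
Since $y_r=\psi_i$, this minimum is attained at both $j=i-1$ and $j=i$. It remains to show that no point of $Q$ has a smaller loss.

Split $W^*$ into the half $W_1$ with the smaller $y$-values and the other half $W_2$. Let $R_1$ and $R_2$ be the lengths of the ranges of $y$ on these halves. If either range is cut into $60$ equal parts, then at least $60\binom{225}{2}=56m$ pairs lie in a common part. Hence $y_r\leq\min(R_1,R_2)/60$, and
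\begin{equation}\label{margin}
\Lambda\leq L_0(W^*)+m\min(R_1,R_2)\leq4m\sum_{a\in W^*}y_a.
\end{equation}
Every $m$-set $U$ avoiding $r$ satisfies $L_j(U)\geq L_j(W^*)$, and
\begin{equation}\label{miss}
L_0(U)\geq L_0(W^*)+mR_2\geq\Lambda\quad\text{if, in addition, }U\cap W_2=\emptyset.
\end{equation}

By~\eqref{margin}, the loss of a point is at least $\Lambda$ as soon as $m+1$ of its coordinates are at distance at least $4m$ from the end of $[0,K]$ preferred by $c$. This covers the maximizer over $Q_0$: the pattern of $c$ is admissible, so~\eqref{base} gives $|x_p-32m|\leq m+1$ on the $m+1$ entries of smallest absolute value. It also covers the front points whose pattern differs from that of $c$ in more than $m$ places. Consider any other front point, with pivot $r'$ and window $W$. By $(b)$ we have $|r'-r|\leq\Delta$. The loss of this point is at least $L_0(W)+4my_{r'}$. There are three cases.

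Suppose that $r'=r$. If $W$ and $W^*$ are windows of the same kind, they have the same orientation by $(b)$, and $L_j(W)\geq L_j(W^*)$ shows that the loss is at least $\Lambda$. Otherwise they are disjoint and~\eqref{miss} applies.

Suppose that $r'\neq r$ and $r\notin W$. Some $a\in W\cup\{r'\}$ lies outside $W^*$. If $a\neq r'$ and $r'\in W^*$, exchanging $a$ for $r'$ gives $L_0(W)\geq L_0(W^*)+m(y_a-y_{r'})$. If $r'\notin W^*$, take $a=r'$. In both cases the loss is at least $L_0(W^*)+my_a\geq\Lambda$.

Suppose that $r\in W$, and let $U=(W\setminus\{r\})\cup\{r'\}$. As $L_0(W)\geq L_0(U)-3my_{r'}$, the loss is at least $L_0(U)+my_{r'}$. If $r'\notin W_1$, then $y_{r'}\geq R_1$ and~\eqref{margin} applies. If $r'\in W_1$, then $W^*$ is not a far window, so by $(c)$ the set $W_2$ and the index $r$ lie on opposite sides of $r'$. The window $W$ contains $r$, which is within $\Delta$ of $r'$, so all of $W$ lies on the same side as $r$. Thus $U\cap W_2=\emptyset$ and~\eqref{miss} applies.
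\end{proof}

\section{Large diameter}\label{large}
Let $\delta(d,k)$ be the largest edge-diameter of a lattice $(d,k)$-polytope. Naddef~\cite{N89} proved that $\delta(d,1)=d$, and Del Pia and Michini~\cite{DM16} that $\delta(d,2)=\lfloor3d/2\rfloor$. Deza, Manoussakis, and Onn~\cite{DMO18} obtained $\delta(d,k)\geq\lfloor(k+1)d/2\rfloor$ for $k\leq2d-1$ from the generators of the permutahedron of type $B_d$. They conjectured that $\delta(d,k)$ never exceeds this value and is always attained by a zonotope. The conjecture was confirmed for several small pairs $(d,k)$ in~\cite{CD20,DDGP20,DP18}. The largest diameter of a lattice zonotope in $[0,k]^d$ is known exactly~\cite{DP22}, and it equals $\lfloor(k+1)d/2\rfloor$ for $k\leq2d-1$. In this section we raise the constant $1/2$ to $5/8$, so that both parts of the conjecture fail by a factor approaching $5/4$.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $C$ such that
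$$\delta(d,k)\geq\left(\frac58-\varepsilon\right)kd\qquad\text{whenever}\qquad C\leq k\leq d/C.$$
\end{theorem}

\subsection{Scenarios and tests}
Fix an integer $M\geq6$. A {\em scenario} consists of disjoint {\em classes} $V_1,\dots,V_M$ of a common size $q\geq M^2$, and a motion $c$ in $\RR^V$, where $V=\bigcup V_i$. We require that $c(0)<0<c(1)$, and that at times $0$ and $1$ we have $|c_a|<|c_b|$ whenever the class of $a$ precedes the class of $b$.

Two elements $a$ and $b$ {\em swap} in a time interval if $|c_a|-|c_b|$ changes sign in it. An interval is {\em $h$-active} for classes $i\neq j$ if at least $(2q)^2/h$ pairs from $V_i\cup V_j$ swap in it. Let $N_{ij}(h)$ be the largest number of such intervals with disjoint interiors. We score a scenario by finitely many tests of two kinds.
\begin{itemize}
\item A {\em pair test} is given by two classes $i,j$ and a positive integer $h\leq M$. Its score is $N_{ij}(h)/(100h^2)$.
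\item A {\em front test} is given by $n$ classes and an integer $\Delta\leq M$, with $Q=Q(n,\Delta)$ as in Section~\ref{front}. A transversal $T$ of these classes, ordered by class, has {\em value} $\min\{1,\cost(Q,c|_T)/(Kn)\}$. Splitting each class into at most $M$ parts divides the transversals into product cells. Give each transversal the least value found in its cell, and average over the transversals. The score is the maximum of this average over all splittings.
\end{itemize}
The cells will allow us to replace the set of all transversals by a sparse sample.

\begin{proposition}\label{weights}
Let $\beta=\frac58-5\theta$. For some $M$, there are nonnegative weights on the tests, with sum $1$, such that every scenario has weighted score at least $\beta$.
\end{proposition}

The proof occupies the next two subsections. Suppose that the statement is false. By the separation theorem, for every $M$ the convex hull of the score vectors contains a point with all coordinates below $\beta$. In other words, there is a random scenario in which every test has expected score less than $\beta$. In particular,
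\begin{equation}\label{tight}
\EE N_{ij}(h)\leq100h^2\qquad(h\leq M).
\end{equation}
We will find a front test whose expected score exceeds $\beta$.

\subsection{A spreadable limit}
For each class and each $h\leq M$, cut $[0,1]$ greedily into intervals in each of which exactly $\lfloor q/h\rfloor$ elements of the class change sign at least once, with possibly fewer in the last interval. The cut points are the {\em $h$-ticks} of the class. We choose all ticks distinct and at times when $c$ is generic. Two elements that both change sign in an interval swap in it. An interval in which $\lfloor q/h\rfloor$ elements of $V_i$ change sign is therefore $16h^2$-active for $i,j$, for any $j$. So class $i$ has at most $N_{ij}(16h^2)$ $h$-ticks.

Choose independently a uniform element of each class, called its {\em slot}. The {\em record} lists the following entries:
\begin{itemize}
\item the numbers of ticks, their order in time, and the numbers $N_{ij}(h)$;
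\item at each tick, the sign of each slot and the comparison of the absolute values of any two slots;
\item for each interval whose ends are ticks, $0$, or $1$: whether a given slot changes sign, whether two given slots swap, and whether the interval is $h$-active for two given classes.
\end{itemize}
Each entry is an integer and concerns at most four classes. By~\eqref{tight}, the laws of the entries of a given type form a tight family. Color the increasing tuples of classes by the approximate joint law of finitely many entries. Ramsey's theorem and a diagonal argument, as $M\to\infty$, give a random record on infinitely many classes with two properties. First, it is {\em spreadable}: its law is unchanged by passing to a subsequence of the classes. Second, the law of any finite set of its entries is a limit of laws that occur, on suitable increasing tuples of classes, in our random scenarios.

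The limit record has the following properties.
\begin{itemize}
\item[(R1)] The numbers $N_{ij}(h)$ and the numbers of $h$-ticks have finite expectation. At most $N_{ij}(h)$ disjoint recorded intervals are $h$-active for $i,j$.
\item[(R2)] Almost surely, if a recorded interval is $h$-active for $i,j$ for no $h$, then slots $i$ and $j$ neither swap nor change sign in it.
\item[(R3)] Almost surely, for each $h$ and all large $n$, the following holds at every time. At most $2n/h$ of the slots $1,\dots,n$ change sign in the current interval between $h$-ticks of their class.
\end{itemize}
Indeed, (R1) follows from~\eqref{tight}. For (R2), in an interval that is not $16h^2$-active the two slots swap or change sign with probability at most $3/h$. For (R3), the slots are independent given the scenario. Hoeffding's inequality and a union bound over the ticks give a failure probability $O_h(ne^{-2n/h^2})$, which is summable.

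We now use Kallenberg's representation of spreadable, or contractable, arrays~\cite[Chapter~7]{K05}. It states that a spreadable array $(X_J)$, indexed by the finite sets of positive integers and with values in a Borel space, has the law of $\bigl(F((\xi_S)_{S\subseteq J})\bigr)_J$. Here the $\xi_S$ are independent uniform variables, $F$ is measurable, and the subsets of $J$ are listed according to the order of $J$. By the same formula we let the classes range over $\QQ$. The law of the record is then invariant under the increasing bijections of $\QQ$. {\em Until the end of Lemma~\ref{total} we condition on $\xi_\emptyset$}; the statements hold for almost all of its values.

The next lemma is a version of the description of spreadable random orders by Jacka and Warren~\cite{JW07}.

\begin{lemma}\label{marks}
Each tick of a class $r$ can be given a {\em mark} in $[0,2]$, by a rule depending only on $\xi_r$, so that almost surely the marks are nondecreasing in time. Call $s$ a {\em sweep} if a class has a tick of mark $s$ with positive probability. Each sweep is either {\em forward}, meaning that almost surely its ticks occur in increasing order of their classes, or {\em backward}, meaning that they occur in decreasing order.
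\end{lemma}
\begin{proof}
Number the possible ticks of a class by $\ell=1,2,\dots$, and let $\kappa_i(t)$ be the sum of $2^{-\ell}$ over the ticks of class $i$ preceding $t$. For a tick $t$ of class $r$, consider the expectation of $\kappa_i(t)$ given all the $\xi_S$ with $i\notin S$. It has one value $\kappa^-(t)$ for $i<r$ and one value $\kappa^+(t)$ for $i>r$, both determined by $\xi_r$. If $t$ precedes $t'$, then $\kappa_i(t)\leq\kappa_i(t')$ for all $i$. Taking $i$ far to the left or right gives $\kappa^\pm(t)\leq\kappa^\pm(t')$. We define the mark as $\kappa^-+\kappa^+$.

Ticks of equal mark have the same $\kappa^-$ and the same $\kappa^+$. By independence, these two values are constants on a sweep $s$. Let $t$ precede $t'$, both of mark $s$, with classes $r\neq r'$. Taking $i$ between $r$ and $r'$ gives $\kappa^+\leq\kappa^-$ if $r<r'$, and $\kappa^-\leq\kappa^+$ if $r>r'$. This proves the claim unless $\kappa^-=\kappa^+$. In that case $\kappa_i(t)=\kappa_i(t')$ almost surely for all $i\neq r,r'$, so no tick of a third class lies between $t$ and $t'$. This is impossible, since infinitely many classes have a tick of mark $s$.
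\end{proof}

Almost surely, ticks of distinct classes share a mark only if that mark is a sweep. For a class $i\in[0,n]$, give a tick of mark $s$ the {\em position} $(s,1-i/n)$ if $s$ is a backward sweep, and $(s,i/n)$ otherwise. Ticks then occur in the lexicographic order of their positions.

We will place $Q$ on the slots $1,\dots,n$. Call an entry {\em separated} if it involves at most one of these slots; it may involve any ticks and any other slots. A statement about the motion of the slots $1,\dots,n$ is {\em certified} if finitely many separated entries of the record imply it. This means that it holds for every scenario and every choice of classes and slots having those entries.

\begin{lemma}\label{profile}
There is a right-continuous function $p$ with left limits, which jumps only at sweeps and satisfies $p(0-)=0$ and $p(2)=1$, with the following properties. For a position $z=(s,x)$, let $\pi_z:[0,1]\to[0,1]$ equal $p(s)$ on $[0,x]$, or on $[1-x,1]$ if $s$ is a backward sweep, and $p(s-)$ elsewhere.
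\begin{itemize}
\item[$(i)$] Almost surely, for each $h$ and all large $n$, the following is certified. Consider any $z$ and any time by which, among the $h$-ticks of the classes $1,\dots,n$, all those of position less than $z$ have occurred and none of position greater than $z$. The pattern $\sigma$ at that time satisfies
$$\Bigl|\frac1n\sum_{a\leq l}\sigma_a-\int_0^{l/n}\pi_z\Bigr|\leq\frac5h\qquad(l\leq n).$$
\item[$(ii)$] Given $\xi_g$, the signs of the slots $i\neq g$ at a tick of class $g$ in a forward sweep $s$ are independent. They are positive with probability $p(s)$ for $i<g$ and $p(s-)$ for $i>g$. In a backward sweep the two sides are exchanged.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G_i(s)=1$ if slot $i$ is positive at the last $h$-tick of its class with mark at most $s$, and $G_i(s)=0$ otherwise or if there is no such tick. These step functions are independent and identically distributed, with an integrable number of jumps. Put $p_h=\EE G_i$. The Glivenko--Cantelli argument, applied to the upward and downward jumps separately, gives $\sup_s|\sum_{i\leq l}(G_i(s)-p_h(s))|=o(l)$ almost surely. With (R3), this proves the inequality in $(i)$ with $p_h$ in place of $p$ and with error $2/h+o(1)$.

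Applying this for $h$ and $h'$ at a common time gives $|p_h-p_{h'}|\leq2/h+2/h'$. Hence $p_h$ converges uniformly to a function $p$, and $(i)$ follows. At time $1$ it gives $p(2)=1$. In $(ii)$, the sign of slot $i$ is a function of $\xi_g$, $\xi_i$, and $\xi_{\{g,i\}}$. This gives independence and a common law on each side of $g$. The law of large numbers and $(i)$, used with $g>n$ or $g<1$, identify the two probabilities.
\end{proof}

\subsection{The cost of a front polytope in the limit}
For $z=(s,x)$, put $\rho(z)=\int_0^1\pi_z$ and
$$H(z)=\max_y\Bigl|\int_0^y\pi_z-y\rho(z)\Bigr|=x(1-x)\,|p(s)-p(s-)|.$$
The lexicographically ordered set $[0,2]\times[0,1]$ of positions is compact and connected, and $\pi_z$ depends continuously on $z$ in $L^1$. Call $z$ {\em frontal} if $H(z)>\theta$ and $\frac14+\theta<\rho(z)<\frac34-\theta$. Call it {\em plain} if one of these inequalities is strictly reversed. Below, {\em with high probability} means with probability tending to $1$ when first $n$ and then $\Delta$ tends to infinity.

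\begin{lemma}\label{sweep}
Let $p(s)>p(s-)$, and suppose that all the positions from $z=(s,x)$ to $z'=(s,x')$ are frontal. For every $\gamma>0$, with high probability it is certified that the walk on $Q$ makes at least $\bigl(\frac78(\rho(z')-\rho(z))-\gamma\bigr)Kn$ oblique steps between two ticks with positions in $[z,z']$.
\end{lemma}
\begin{proof}
We treat a forward sweep; for a backward one, exchange left and right. For each integer $r$, choose a tick $t_r$ of mark $s$ whose class lies in $(r,r+1)$, namely the first in an enumeration that is invariant under integer translations. We check the hypotheses of Property~\ref{slow} on the interval $[t_{r-1},t_r]$, for $xn+1\leq r\leq x'n-1$. Note that $0<x\leq x'<1$.

\medskip\noindent{\em Hypothesis $(a)$.}
Fix classes $g<g'$, a tick number in each, and two classes $a,b$ outside $[g,g']$. Consider the event that both ticks have mark $s$ and bound an interval that is $h$-active for $a,b$. Move $[g,g']$ to infinitely many disjoint places without passing $a$ or $b$. The resulting events have equal probabilities and concern disjoint time intervals. By (R1) only finitely many of them occur, so their probability is zero. By (R2), almost surely the slots outside the range spanned by the classes of $t_{r-1}$ and $t_r$ neither swap nor change sign in $[t_{r-1},t_r]$.

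For two integer slots $a,b\neq r$ we also have to certify this, together with the order of their absolute values. Remove from $\QQ$ the point $b$ and the classes of the two ticks, and let $A$ be the resulting interval that contains $a$. At $t_r$, at most two slots of $A$ are closest to slot $b$ in absolute value, one from below and one from above. By invariance all the slots of $A$ have the same probability of being closest, so almost surely none is. Hence some slot outside $\{1,\dots,n\}$ lies in $A$ and has absolute value between those of $a$ and $b$. It swaps with neither of them, and this gives a certificate by separated entries.

By Lemma~\ref{profile}$(ii)$, slot $r$ is negative at $t_{r-1}$ and positive at $t_r$ with probability at least $p(s)-p(s-)$. These events form a stationary $1$-dependent sequence. So, with high probability, $(a)$ holds for at least $(\rho(z')-\rho(z)-\gamma/2)n$ values of $r$.

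\medskip\noindent{\em Hypothesis $(b)$.}
Let $\sigma$ be the pattern at $t_{r-1}$. By Lemma~\ref{profile}$(ii)$, with high probability $\bar\sigma$ is close to $\rho(s,r/n)$, and $C_\sigma/n$ is uniformly close to a nonnegative tent function of height $H(s,r/n)$. All the patterns within distance $m+1$ of $\sigma$ are then admissible, with positive values at their peaks. Moreover, $\bar\sigma$ lies in a fixed compact subinterval of $(p(s-),p(s))$. The strong law of large numbers on each side of $r$ shows that, with high probability, $C_\sigma(r)-C_\sigma(i)>2(m+1)$ whenever $|i-r|>\Delta/2$. Changing one sign changes each $C_\sigma(i)$ by at most $1$, so the front at $r$ is sharp. Right windows have orientation $1$, and the other windows have orientation $-1$.

\medskip\noindent{\em Hypotheses $(c)$ and $(d)$.}
At a tick of a nonintegral class $g$, call an integer slot $a$ {\em low} if only finitely many integer slots are smaller than it in absolute value. Given $\xi_a$, $\xi_g$, and $\xi_{\{a,g\}}$, the events that slot $i$ is smaller than slot $a$ are independent and equiprobable for $i$ to the left of both $a$ and $g$. The same holds to the right of both. Thus, almost surely, $a$ is low exactly when both conditional probabilities vanish, and then every smaller slot lies between $a$ and $g$. This has three consequences. All the low slots lie on one side of $g$. Their absolute values increase with the distance from $g$. There are none or infinitely many of them, since given $\xi_g$ the slots on one side are low independently with a common probability. Also, a low slot is smaller than any slot that is not low.

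The slots $a\neq r$ do not swap, so each is low at $t_{r-1}$ exactly when it is low at $t_r$. If none of them is low, then with high probability $W^*$ is a far window. Otherwise, with high probability, $W^*$ consists of the $m$ low slots $a\neq r$ nearest to $r$, and it is a left or right window as in $(c)$. If there are low slots to the right of $r$, then $r$ is not low at $t_r$. If there are none, then $r$ is not low at $t_{r-1}$. In both cases $(d)$ holds with high probability.

\medskip
By stationarity, the estimates for $(b)$, $(c)$, and $(d)$ are uniform in $r$. By Markov's inequality, with high probability these hypotheses fail for at most $\gamma n/2$ values of $r$. Property~\ref{slow} completes the proof.
\end{proof}

Let $X_{n,\Delta}$ be the largest $x\leq1$ such that the inequality $\cost(Q,c)\geq xKn$ is certified for the motion $c$ of the slots $1,\dots,n$.

\begin{lemma}\label{total}
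$\displaystyle\liminf_{\Delta\to\infty}\ \liminf_{n\to\infty}\ \EE X_{n,\Delta}\geq\frac58-\frac92\theta$.
\end{lemma}
\begin{proof}
A position that is neither frontal nor plain lies in one of the finitely many sweeps where $p$ jumps by at least $4\theta$, and each such sweep contains at most four of these positions. They cut the set of positions into finitely many arcs, each frontal or plain. Cut also at the first position $z_1$ with $\rho=\frac14$ and at the last position $z_2$ with $\rho=\frac34$. All the positions up to $z_1$, and from $z_2$ on, are plain.

Shorten the arcs slightly at the exceptional positions to make them compact, and take $h$ large. We use the $h$-ticks of the classes $1,\dots,n$ and the ticks from Lemma~\ref{sweep}. To a position $z$ associate the last of these ticks with position at most $z$, or time $0$ if there is none. We let the first arc start at time $0$ and the last arc end at time $1$. The arcs then correspond to time intervals with disjoint interiors. We bound the cost on each of them in units of $Kn$. Each bound is certified with high probability, up to an error that can be made arbitrarily small.

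On a plain arc, Lemma~\ref{profile}$(i)$ and Property~\ref{plain}$(iii)$ show that the walk on $Q$ is the walk on $Q_0$. By Property~\ref{plain}$(i)$, its cost is at least half the $\ell_1$-distance between its ends. By Property~\ref{plain}$(ii)$, this is at least half the change in $\med(\frac14,\rho,\frac34)$. On a frontal arc along which $\rho$ increases, Lemma~\ref{sweep} gives $\frac78$ times the increase. Hence the cost between $z_1$ and $z_2$ is at least
\begin{equation}\label{middle}
\frac14+\frac38\sum_s\mu(s),
\end{equation}
where $s$ ranges over the sweeps with $p(s)>p(s-)$, and $\mu(s)$ is the increase of $\rho$ over the frontal part of $s$. The part of such a sweep where $H\leq\theta$ accounts for an increase of at most $4\theta$. Therefore
\begin{equation}\label{mu}
\mu(s)\geq\min\{p(s),\tfrac34\}-\max\{p(s-),\tfrac14\}-6\theta.
\end{equation}

By Property~\ref{plain}$(ii)$, the walk starts near the corner supported on the first $n/4$ slots and ends near the opposite corner. At $z_1$ and $z_2$ it is near the corner given by the current pattern. So the costs before $z_1$ and after $z_2$ are at least
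$$A_1=\frac14-\int_0^{1/4}\pi_{z_1}\qquad\text{and}\qquad A_2=\int_0^{1/4}\pi_{z_2}.$$
If $\pi_{z_1}$ is nondecreasing, then $A_1\geq\frac3{16}$. Otherwise, as $z_1$ is the first position with $\rho=\frac14$, it lies in a forward sweep $s_1$ with $p(s_1-)<\frac14<p(s_1)$. Then $A_1\geq\frac3{16}-\frac14(p(s_1)-\frac14)$. Since $\frac38(\min\{y,\frac34\}-\frac14)\geq\frac14(y-\frac14)$ for $\frac14\leq y\leq1$, inequality~\eqref{mu} gives
$$A_1+\tfrac38\mu(s_1)\geq\tfrac3{16}-\tfrac94\theta.$$
Likewise $A_2\geq\frac3{16}$, unless $z_2$ lies in a backward sweep $s_2$ with $p(s_2-)<\frac34<p(s_2)$. In that case $A_2\geq\frac3{16}-\frac14(\frac34-p(s_2-))$, and so $A_2+\frac38\mu(s_2)\geq\frac3{16}-\frac94\theta$. A forward sweep is not backward, so $s_1\neq s_2$. Adding~\eqref{middle} gives a total of at least $\frac14+2(\frac3{16}-\frac94\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{weights}]
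By Fatou's lemma, Lemma~\ref{total} also holds without conditioning on $\xi_\emptyset$. Choose $n$ and $\Delta$ with $\EE X_{n,\Delta}>\beta$. By monotone convergence, there is a finite set $\mathcal E$ of separated entries such that the bound $X_{\mathcal E}\leq1$ implied by these entries alone has expectation greater than $\beta$. The same then holds on some tuple of classes in one of our random scenarios, with $M\geq\max\{\Delta,2^{|\mathcal E|}\}$.

Fix the scenario and all the slots other than the $n$ that carry $Q$. Each entry in $\mathcal E$ is now a constant or a two-valued function of a single slot. These functions split each of the $n$ classes into at most $M$ parts. On each cell, $X_{\mathcal E}$ is constant and is a lower bound for the value of every transversal. The score of this front test is therefore at least the average of $X_{\mathcal E}$. So its expected score exceeds $\beta$, a contradiction.
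\end{proof}

\subsection{A Minkowski sum with large diameter}
Let $w(R)$ denote the sum of the widths of a polytope $R$ in the coordinate directions.

\begin{proposition}\label{sample}
Let $M$ be as in Proposition~\ref{weights}. For large $q$ there is a lattice polytope $R\subset\RR^V$, with all its coordinate widths positive, such that $\cost(R,c)\geq(\beta-\theta)w(R)$ for every scenario $c$ on $V$.
\end{proposition}
\begin{proof}
Fix a small $\eta>0$ and let $q\to\infty$. For a front test of weight $\lambda>0$, draw $\lfloor\eta\lambda q^2/(Kn)\rfloor$ independent uniform transversals of its classes, and place a copy of $Q(n,\Delta)$ on each. For a pair test of weight $\lambda>0$, take a random graph on $V_i\cup V_j$ with edge probability $\alpha=\eta\lambda/8$. We make these graphs edge-disjoint by assigning each pair, independently of the other pairs, to at most one of them. On each edge $ab$ place the square $[0,e_a+e_b]+[0,e_a-e_b]$, whose widths add up to $4$. With probability tending to $1$, the widths of the summands of each test add up to at most $(1+o(1))\eta\lambda q^2$.

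We claim that, with probability tending to $1$ and simultaneously for all scenarios, the summands of each test have total cost at least $(\text{score}-o(1))\eta\lambda q^2$.

For a front test, there are at most $2^{nq}$ product sets of transversals. By Hoeffding's inequality, each of them receives its expected number of sampled transversals up to $o(q^2)$. A splitting has at most $M^n$ cells, so the claim follows from the definition of the score.

For a pair test $(i,j,h)$, put $\nu=2q$. With probability tending to $1$, all degrees in its graph are $(1+o(1))\alpha\nu$ and all codegrees are $(1+o(1))\alpha^2\nu$. Given an $h$-active interval, order the vertices by absolute value at its start and cut them into $4h$ consecutive bins of nearly equal size. For a bin $B$, let $f(a,b)$ count the common neighbors of $a$ and $b$ in $B$. The degree and codegree estimates give
$$\sum_{a,b}f(a,b)=(1+o(1))\alpha^2|B|\nu^2,\qquad\sum_{a,b}f(a,b)^2=(1+o(1))\alpha^4|B|^2\nu^2.$$
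Hence $f(a,b)\geq\alpha^2\nu/(8h)$ for all but $o(\nu^2)$ pairs. At most $(\frac38+o(1))\nu^2/h$ pairs lie in equal or adjacent bins. So at least $\nu^2/(2h)$ swapping pairs have at least $\alpha^2\nu/(8h)$ common neighbors between them in the order. Each of the resulting paths of length two contains a swapping edge, and an edge lies in at most $(2+o(1))\alpha\nu$ such paths. Thus at least $(1-o(1))\alpha\nu^2/(32h^2)\geq\eta\lambda q^2/(100h^2)$ edges swap. Each swap is an oblique step on a square. Summing over $N_{ij}(h)$ intervals proves the claim.

Now discard every sampled transversal that shares two elements with another one or contains an edge of one of the graphs. Each is discarded with probability at most $M^2\eta$. Values of transversals are at most $1$, so with probability at least $1/2$ this lowers the cost bound by at most $2M^2\eta^2q^2$. Let $R$ be the sum of the remaining summands and the unit cube. Then $w(R)\leq(1+o(1))\eta q^2$. By Property~\ref{add} and Proposition~\ref{weights}, $\cost(R,c)\geq(\beta-2M^2\eta-o(1))\eta q^2$. It suffices to take $\eta<\theta/(2M^2)$.
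\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\theta\leq\varepsilon/7$, and let $R$ be given by Proposition~\ref{sample}. Number its coordinates $1,\dots,N$, let $w_i$ be its width in coordinate $i$, and put $w=w(R)$. Given $d$ and $k>w$, set $\ell=\lfloor d/w\rfloor$. Label $\ell w$ of the $d$ coordinates by the triples $(i,a,b)$ with $1\leq i\leq N$, $a\in\ZZ/\ell\ZZ$, and $b\in\ZZ/w_i\ZZ$. For each $a\in\ZZ/\ell\ZZ$ and each integer $0\leq s<k-w$, place a copy of $R$ on the coordinates
$$(i,\ a+si,\ s\bmod w_i),\qquad i=1,\dots,N.$$
If $kN\leq\ell$, then two copies share at most one coordinate. A coordinate $(i,a,b)$ belongs to at most $\lceil(k-w)/w_i\rceil$ copies, which contribute at most $k-1$ to its width. So the sum $P$ of all the copies and $[0,1]^d$ is a translate of a lattice $(d,k)$-polytope.

Each labeled coordinate inherits a class from $R$. Choose a generic negative vector $c^0$ whose absolute values increase with the class. Any walk on $P$ from the maximizer of $c^0$ to the maximizer of $-c^0$ is traced by a motion from $c^0$ to $-c^0$, and this motion restricts to a scenario on every copy. By Property~\ref{add}, the walk has at least
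$$(k-w)\,\ell\,(\beta-\theta)w\geq\left(\tfrac58-6\theta\right)(k-w)(d-w)$$
steps. If $C$ is large enough and $C\leq k\leq d/C$, then $kN\leq\ell$ and this number is at least $(\frac58-\varepsilon)kd$.
\end{proof}

\section{Short paths}\label{upper}
Kleinschmidt and Onn~\cite{KO92} proved that $\delta(d,k)\leq kd$. This was lowered to $kd-\lceil d/2\rceil$ for $k\geq2$ by Del Pia and Michini~\cite{DM16}, and to $kd-\lceil2d/3\rceil-(k-3)$ for $k\geq3$ by Deza and Pournin~\cite{DP18}. All these bounds are $(1-o(1))kd$ when $k$ and $d$ grow. In this section we lower the leading constant.

\begin{theorem}\label{up}
For all $d$ and $k$, we have $\delta(d,k)\leq(9k+2)d/11$.
\end{theorem}

We combine two known ways of building paths. Moving the objective in integer directions is used in~\cite{B23,BDKS25}. Following a randomly shifted segment, as the middle of three legs, is due to Dadush and H\"ahnle~\cite{DH14}; see also~\cite{BC24} for random shadows. For a vector $c$ without zero entries, let $z(c)$ be its maximizer over $[0,k]^d$. We write $x(I)=\sum_{i\in I}x_i$.

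\begin{lemma}\label{corner}
Let $u$ and $v$ be the unique maximizers over a lattice $(d,k)$-polytope of vectors $c$ and $c'$ without zero entries. Then $\dist(u,v)\leq\|u-z(c')\|_1$ and $\dist(u,v)\leq\|u-z(-c)\|_1$.
\end{lemma}
\begin{proof}
We may scale either vector up and perturb both, so it suffices to prove that $\dist(u,v)\leq\|u-z(c'-c)\|_1$ for almost all $c$ and $c'$. After reflecting coordinates, assume that $c'>c$. Follow the motion $c_i(t)=\min\{c_i+t,c'_i\}$ for $t\geq0$. Each step increases the sum of the coordinates $x_i$ whose entry $c_i(t)$ is still moving, and by integrality it does so by at least $1$. Let $x^i$ be the current vertex when entry $i$ stops. The number of steps is at most $\sum_i(x^i_i-u_i)\leq\sum_i(k-u_i)$.
\end{proof}

\begin{lemma}\label{shift}
Let $F\subset[0,k]^n$ be a lattice polytope and let $\xi$ be uniform in $[-1,0]^n$. If $x$ and $x'$ maximize $\xi$ and $\xi+\one$ over $F$, then
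$$\EE\bigl[\,5\dist(x,x')-2\cdot\one^T(x'-x)\,\bigr]\leq(k+2)n.$$
\end{lemma}
\begin{proof}
For an edge $e$ with edge vector $g_e$ and normal cone $N_e$, put $s_e=|\one^Tg_e|$ and
$$\mu_e=\frac1{\|g_e\|_2}\int_0^1\operatorname{vol}_{n-1}\bigl(N_e\cap[t-1,t]^n\bigr)\,dt.$$
The map $(y,t)\mapsto y-t\one$ on $N_e\times[0,1]$ has Jacobian $s_e/\|g_e\|_2$. So the segment from $\xi$ to $\xi+\one$ crosses $N_e$ with probability $s_e\mu_e$, and
$$\EE\dist(x,x')\leq\sum_es_e\mu_e,\qquad\EE\,\one^T(x'-x)=\sum_es_e^2\mu_e.$$
Along a line of objectives parallel to the $i$th axis, the $i$th coordinate of the maximizer is monotone. Hence the numbers $|(g_e)_i|$ add up to at most $k$ over the cones crossed by almost any such line. Integrating over the lines that meet $[t-1,t]^n$, and then over $t$, gives $\sum_e(g_e)_i^2\mu_e\leq k$. Thus $\sum_e\|g_e\|_2^2\,\mu_e\leq kn$.

Unless $g_e$ is a unit vector, we have $5s_e\leq\|g_e\|_2^2+2s_e^2$. For $s_e\geq2$ this follows from $\|g_e\|_2^2\geq s_e$, and for $s_e=1$ from the fact that $\|g_e\|_2^2$ is odd. For a unit vector the inequality fails by $2$. The segment crosses each coordinate hyperplane once, so the numbers $\mu_e$ of the unit edges add up to at most $n$. Multiplying by $\mu_e$ and summing proves the lemma.
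\end{proof}

\begin{proof}[Proof of Theorem~\ref{up}]
Let $u$ and $v$ be vertices of a lattice $(d,k)$-polytope $P$ that maximize generic vectors $c$ and $c'$, and let $L=\dist(u,v)$. After reflecting coordinates, assume that $c<0$. Let $I=\{i:c'_i>0\}$, let $J$ be its complement, and put
$$a=u(I)+k|I|-v(I),\qquad b=u(J)+v(J).$$
The second inequality of Lemma~\ref{corner}, applied from both ends, gives
\begin{equation}\label{first}
2L\leq2kd-a-b.
\end{equation}

Let $F$ be the face of $P$ maximizing a generic vector $y\in\RR^J$. The coordinates in $J$ are constant on $F$, so Lemma~\ref{shift} applies in $\RR^I$. It provides vertices $x$ and $x'$ of $F$ with
\begin{equation}\label{leg}
5\dist(x,x')\leq2x'(I)-2x(I)+(k+2)|I|.
\end{equation}
They are the unique maximizers over $P$ of vectors that are respectively negative and positive on $I$, and equal to a large multiple of $y$ on $J$. We bound $5\dist(u,x)$ by using the first inequality of Lemma~\ref{corner} three times from $u$ and twice from $x$, and we bound $5\dist(v,x')$ in the same way.

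If $b\leq\frac32k|J|$, take $y$ close to $-\one$, so that $F$ minimizes the sum of the coordinates in $J$. Then $x(J)\leq u(J)$ and $x'(J)\leq v(J)$, whence
\begin{align*}
5\dist(u,x)&\leq3u(I)+2x(I)+5u(J),\\
5\dist(v,x')&\leq3(k|I|-v(I))+2(k|I|-x'(I))+5v(J).
\end{align*}
With~\eqref{leg}, this gives $5L\leq3a+5b+(3k+2)|I|$. Adding three times~\eqref{first}, we obtain
$$11L\leq6kd+2b+(3k+2)|I|\leq(9k+2)d.$$

If $b>\frac32k|J|$, take $y>0$. Then
\begin{align*}
5\dist(u,x)&\leq3\bigl(u(I)+k|J|-u(J)\bigr)+2\bigl(x(I)+k|J|\bigr),\\
5\dist(v,x')&\leq3\bigl(k|I|-v(I)+k|J|-v(J)\bigr)+2\bigl(k|I|-x'(I)+k|J|\bigr).
\end{align*}
With~\eqref{leg}, this gives $5L\leq3a-3b+10k|J|+(3k+2)|I|$. Adding three times~\eqref{first}, we obtain
$$11L\leq6kd+10k|J|-6b+(3k+2)|I|\leq(9k+2)d.\qedhere$$
\end{proof}

Together, Theorems~\ref{main} and~\ref{up} show that, when $k$ and $d/k$ tend to infinity,
$$\frac58-o(1)\ \leq\ \frac{\delta(d,k)}{kd}\ \leq\ \frac9{11}+o(1).$$
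We do not know whether this ratio converges. The constant $C$ in Theorem~\ref{main} comes from a compactness argument and is not explicit. In particular, the theorem does not decide whether $\delta(d,3)=2d$, or whether the permutahedron of type $B_d$ is extremal for $k=2d-1$.

\end{document}
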